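# Exact vs. Effective: A (1−1/e−ε)-Approximation for Coverage and Utility Based Influence in Every Cell of a Budget Table

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaign that spreads several types of messages in a social network may have to meet its budgets and quotas exactly. We study a model with $n$ users and $k$ messages, where each user is seeded with at most one message. Every user-message pair has a cost in an arbitrary commutative monoid, and the sum of the costs can take $N$ values.

For every weighted coverage objective, we give a randomized algorithm that runs in time $(2N)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,k)$. For each attainable total cost, it returns a solution with exactly this total, whose expected value is at least $1-1/e-\varepsilon$ times the best value for this total. The result applies to utility based influence maximization whenever the utility of both messages lies between the maximum and the sum of their separate utilities. The ratio is optimal unless NP = RP. For every monotone $k$-submodular objective, a simpler algorithm meets the totals exactly with ratio $1/2-\varepsilon$, using $O(nkN^{\lceil 1/\varepsilon\rceil})$ queries.

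## KEYWORDS

Influence maximization, Social networks, Dynamic programming, Exact constraints

## 1 INTRODUCTION

Organizations that promote a cause in a social network seldom have just one message or just one constraint. Consider a health agency with a humorous advertisement that spreads easily, and a harsh one that is more convincing. The agency has bought a fixed number of placements of each type. It holds a grant that must be spent in full, and it is required to reach a quota of seeds in rural areas. A plan that misses one of these numbers by one percent is not a valid plan.

Sabato, Azaria and Hazon [17] modeled the choice between such messages as the Utility Based Influence Maximization (UBIM) problem. They proved that the greedy algorithm has ratio $1/2$. They also proposed a table-based algorithm, TAB, which keeps one solution for every split of the budget and extends these solutions greedily. Their experiments favor the table, but they prove no positive guarantee for it.

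A table is the natural tool for requirements such as those of the agency, since a cell can record exactly what has been spent. For an additive objective, dynamic programming finds the best solution in every cell. For influence it does not, because the best partial solution in a cell may overlap with everything that is added later. The standard alternative is to round a fractional solution, but exact requirements can make rounding impossible. For example, suppose that $q$ users cost $q+1$ each, that $q+1$ users cost $q$ each, and that exactly $q(q+1)$ must be spent. The only valid plans are the two groups, so a fractional mixture of the groups has no valid rounding that mixes them.

In this paper we show that, for influence and other coverage objectives, exact requirements do not lower the approximation ratio. We only need the table to have polynomial size, and the cell of a solution not to depend on the order in which its seeds are added. We make three contributions:

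- For weighted coverage objectives, we obtain the ratio $1-1/e-\varepsilon$ in every cell, with no violation of any constraint (Theorem 5.5). This includes UBIM in the range of utilities considered in [17] (Corollary 5.6). The ratio cannot be improved even for one cardinality constraint.
- For all monotone $k$-submodular objectives, including submodular and bisubmodular ones, we obtain the ratio $1/2-\varepsilon$ in every cell (Theorem 5.2). No larger constant holds for all $k$.
- We prove that the blocks of a random partition cover an item almost as well as independent samples do, even when each block decides what to cover by an arbitrary common rule (Lemma 5.3). This is what takes the ratio from $1/2$ to $1-1/e$.

Our algorithms are randomized. They are polynomial for every fixed $\varepsilon$ when the table has polynomial size, with an exponent that depends on $\varepsilon$. They differ from TAB, whose own ratio we do not determine.

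## 2 RELATED WORK

Kempe et al. [11] showed that influence in the independent cascade model is submodular, so the greedy guarantee of $1-1/e$ [14] applies to it. Feige [8] proved that exceeding this ratio is NP-hard already for maximum coverage. The same ratio is attainable under one knapsack constraint [18] and under a matroid constraint [3]. Up to $\varepsilon$, it is also attainable under a fixed number of knapsack constraints [12], even together with a matroid [5]. These constraints remain satisfied when a seed is removed, which is false for exact budgets and quotas.

The closest work is that of Mizrachi et al. [13], who consider monotone submodular functions with a fixed number of packing and covering constraints. They obtain $1-1/e-\varepsilon$ by rounding, but their solution may violate the covering constraints by a factor of $1-\varepsilon$. They also introduce a deterministic greedy dynamic program, similar in spirit to TAB. It has ratio $1/e$ in pseudo-polynomial time and may violate the covering constraints by a factor of two. A refinement for one packing and one covering constraint has a ratio of about $0.35$. In pseudo-polynomial time, and with no violation, we obtain $1/2-\varepsilon$ for their objectives and $1-1/e-\varepsilon$ for coverage objectives.

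Chekuri and Pál [4] study submodular objectives over walks in a graph. Walks can also be tracked by a table, but their order matters. For this problem they obtain a logarithmic ratio in quasi-polynomial time, and rule out every constant ratio under a standard complexity assumption. Our results use the freedom to reorder the users.

For monotone $k$-submodular functions, Ohsaka and Yoshida [16] obtain $1/2$ under a total size constraint and $1/3$ under individual size constraints. The ratio $1/2-\varepsilon$ is known for a fixed number of knapsacks [7, 20]. Iwata et al. [10] show that exceeding $(k+1)/(2k)$ by a constant needs exponentially many queries even without constraints, and Chen [6] sharpens this bound to $k/(2k-1)$. The algorithms in these works do not handle general exact totals.

Several of our steps have earlier sources. The proof of Lemma 5.1 is a random-order version of the analysis in [13]. The proof of Theorem 5.2 adapts the analysis of residual random greedy [1, 2]. The rehearsal in Section 5.4 is a sampled form of continuous greedy [3]. Frankl and Kupavskii [9] use the spectrum of the disjointness relation to prove concentration for random matchings. Lemma 5.3 uses the same spectral structure, together with an interpolation that gives the Poisson-type bound that we need.

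## 3 PRELIMINARIES

### 3.1 The independent cascade model

We recall the model of [17]. The network is a directed graph on a set $V$ of $n$ users, and each edge has a transmission probability for each of two messages. Every edge is declared live for each message independently, with the corresponding probability. Given disjoint seed sets $S_1,S_2$, let $A_i$ be the set of users reachable from $S_i$ by edges that are live for message $i$. Given utilities $u_1,u_2,u_{1,2}\ge0$, the objective is

$$\sigma(S_1,S_2)=\mathbb E\big[u_1|A_1\setminus A_2|+u_2|A_2\setminus A_1|+u_{1,2}|A_1\cap A_2|\big].$$

As in [17], we assume that $\max(u_1,u_2)\le u_{1,2}\le u_1+u_2$.

### 3.2 Monotone, submodular and coverage functions

An *assignment* is a set $X\subseteq V\times\{1,\dots,k\}$ in which each user appears at most once. For $W\subseteq V$, we write $X|_W$ for the pairs of $X$ whose user is in $W$, and $X|_v$ for $X|_{\{v\}}$. We write $f(Y\mid X)=f(X\cup Y)-f(X)$.

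**Definition 3.1.** A nonnegative function $f$ on assignments is *monotone $k$-submodular* if
$$f(\{(v,i)\}\mid X)\ge f(\{(v,i)\}\mid Y)\ge0$$
whenever $X\subseteq Y$ and $v$ does not appear in $Y$.

For monotone functions this is equivalent to the usual definition [19]. The cases $k=1$ and $k=2$ are the monotone submodular and bisubmodular functions.

**Definition 3.2.** Suppose that there is a finite set of items $x$ with weights $w_x\ge0$, and that every user-message pair covers some of the items. The *coverage function* $g$ maps each set of pairs to the total weight of the items that it covers.

A coverage function is defined on all sets of pairs, and its restriction to assignments is monotone $k$-submodular. We access $f$ and $g$ only through value queries, so the number of items may be exponential.

A *$\delta$-sample* of a set contains each element independently with probability $\delta$. When a sample is used as a list, its order is uniformly random. We use the following standard fact. If $h$ is monotone $k$-submodular, $h(\emptyset)=0$, $O$ is an assignment and $W$ is a $\delta$-sample of the users, then

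$$\mathbb E\,h(O|_W)\ge\delta\,h(O).\tag{1}$$

Indeed, fix an order of the users. Then $h(O|_W)$ is at least the sum, over $v\in W$, of the marginal gain of $O|_v$ with respect to all earlier pairs of $O$.

## 4 OUR MODEL

Let $(G,+,0)$ be a commutative monoid, that is, a set with an associative and commutative addition and a neutral element. Every pair $(v,i)$ has a cost $c(v,i)\in G$. The *total* of an assignment is $c(X)=\sum_{(v,i)\in X}c(v,i)$. Let $\mathcal C$ be the set of totals of all assignments, and let $N=|\mathcal C|$. We assume that totals have polynomial length, and can be added and compared in polynomial time.

**Definition 4.1.** For an objective $f$ and $b\in\mathcal C$, let $\mathrm{OPT}_b=\max\{f(X):c(X)=b\}$. A randomized algorithm has *ratio $\alpha$ in every cell* if, for every $b\in\mathcal C$, it outputs an assignment $X_b$ that always satisfies $c(X_b)=b$ and has $\mathbb Ef(X_b)\ge\alpha\,\mathrm{OPT}_b$.

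Such an algorithm has ratio $\alpha$ under any efficiently testable condition on the total, since we can select the best cell that satisfies the condition. The guarantee can also be made to hold in all cells at once. As $f(X_b)\le\mathrm{OPT}_b$, one run reaches $(\alpha-\varepsilon)\mathrm{OPT}_b$ with probability at least $\varepsilon$. Keeping the best of $O(\varepsilon^{-1}\log(N/\beta))$ runs in each cell therefore achieves this value everywhere with probability $1-\beta$.

The model includes the following cases, as well as their combinations.

- **The table of TAB.** Take $c(v,1)=(1,0)$ and $c(v,2)=(0,1)$. A cell then specifies $|S_1|$ and $|S_2|$.
- **Exact budgets and quotas.** Take $d$ integer costs of absolute value at most $C$. Then $N\le(2nC+1)^d$, which is polynomial for fixed $d$ and polynomially bounded $C$.
- **Congruences.** Take costs in a finite abelian group. Then $N\le|G|$.
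- **Many small capacities.** Take nonnegative integer costs and capacities $b_1,\dots,b_d$, and merge all vectors that exceed a capacity into one absorbing element. Then $N\le1+\prod_j(b_j+1)$, which is polynomial for $O(\log n)$ bounded capacities.

Some dependence on the magnitude of the costs is necessary, since for integers written in binary it is NP-hard to decide whether a total is attainable.

**Lemma 4.2.** *The function $\sigma$ is the restriction of a coverage function to assignments.*

*Proof.* For every outcome of the live edges, the utility equals

$$(u_{1,2}-u_2)|A_1|+(u_{1,2}-u_1)|A_2|+(u_1+u_2-u_{1,2})|A_1\cup A_2|.\tag{2}$$

The three coefficients are nonnegative, and each of the three counts is a coverage function of the pairs. An average of coverage functions is a coverage function. □

Under a single size constraint the assignments form a matroid, so Lemma 4.2 and [3] already give $1-1/e-\varepsilon$ for the original UBIM problem. Our task is to obtain this ratio in every cell, for arbitrary costs.

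## 5 ALGORITHMS

### 5.1 The sweep

Our basic procedure reads a list of users and keeps one assignment for each total. Each user is read once, so no user receives two messages. A sweep over $V$ also lists $\mathcal C$.

> **Algorithm 1: Sweep**$(h,W)$
> **Input:** An objective $h$ and a list $W$ of users.
> 1. Start with a table whose only entry is $\emptyset$, in cell $0$.
> 2. **For** each user $v$ of $W$, in order:
>    - Form the candidates $Y$ and $Y\cup\{(v,i)\}$, for all entries $Y$ and all messages $i$.
>    - In each cell, keep the candidate with that total that maximizes $h$. Break ties by a fixed order.
> 3. **Return** the table.

For an assignment $O$, let $\mathrm{Sw}_O(h,W)$ be the entry in cell $c(O|_W)$ of the returned table. This entry exists, and it uses only users of $W$. The algorithm does not know $O$, but it computes all entries.

**Lemma 5.1.** *Let $h$ be monotone $k$-submodular with $h(\emptyset)=0$, let $O$ be an assignment, and let $W$ be a $\delta$-sample of the users. Then*
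$$\mathbb E\,h(\mathrm{Sw}_O(h,W))\ge\delta(1-\delta)\,h(O).$$

*Proof.* We may assume that $\delta<1$. Give the users independent uniform times $\tau_v\in[0,1]$. Let $W_t$ list the users with $\tau_v\le t$ in order of time, so we may take $W=W_\delta$. Put $Y_t=\mathrm{Sw}_O(h,W_t)$ and $y=\mathbb Eh(Y_\delta)$.

Let $Y^v$ be the value of $Y_t$ just before time $\tau_v$. When $v$ is read, $Y^v\cup O|_v$ is a candidate for the next cell of $O$. Hence $h(Y_t)$ is nondecreasing, and
$$h(Y_\delta)\ge\sum_{v\in W}h(O|_v\mid Y^v).$$
The law of $Y^v$ given $\tau_v=t$ is the law of $Y_t$ given $\tau_v>t$. Therefore
$$y\ge\int_0^\delta\frac1{1-t}\,\mathbb E\Big[\sum_{v\notin W_t}h(O|_v\mid Y_t)\Big]dt.$$

The set $Y_t\cup O|_{V\setminus W_t}$ is an assignment. By Definition 3.1, the inner sum is at least
$$h(Y_t\cup O|_{V\setminus W_t})-h(Y_t)\ge h(O|_{V\setminus W_t})-h(Y_\delta).$$
By (1), its expectation is at least $(1-t)h(O)-y$. Thus $y\ge\delta h(O)-y\delta/(1-\delta)$, which rearranges to the claim. □

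### 5.2 The block table approach

Lemma 5.1 shows that a short sweep collects almost its proportional share of $h(O)$. We therefore split the users into random blocks, and remember the total of each block separately.

> **Algorithm 2: Block table**
> **Input:** A monotone $k$-submodular function $f$ and an integer $\ell\ge2$.
> 1. Place each user independently and uniformly in one of $W_1,\dots,W_\ell$. Order each block at random.
> 2. Set $\mathcal X_0=\{\emptyset\}$.
> 3. **For** $j=1,\dots,\ell$, let $\mathcal X_j$ consist of all $X\cup Y$, where $X\in\mathcal X_{j-1}$ and $Y$ is an entry of Sweep$(f(\cdot\mid X),W_j)$.
> 4. **Return**, for each total, the best member of $\mathcal X_\ell$ with this total.

**Theorem 5.2.** *For every monotone $k$-submodular $f$, Algorithm 2 has ratio $\frac12-\frac1{2\ell}$ in every cell. It makes $O(nkN^\ell)$ value queries.*

*Proof.* The query bound follows from $|\mathcal X_j|\le N^j$. Fix $b$, and let $O$ attain $\mathrm{OPT}_b$. Define $X_0=\emptyset$ and
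$$X_j=X_{j-1}\cup\mathrm{Sw}_O(f(\cdot\mid X_{j-1}),W_j).$$
Then $X_\ell\in\mathcal X_\ell$ and $c(X_\ell)=\sum_jc(O|_{W_j})=b$.

Let $U_j$ be the set of users outside the first $j$ blocks, and put $Q_j=f(O|_{U_j}\mid X_j)$ and $\lambda_i=(i-1)/(2i)$. We show that the expectation of $f(X_j)+\lambda_{\ell-j}Q_j$ does not decrease for $j=0,\dots,\ell-1$.

Fix $j\le\ell-2$ and condition on the first $j$ ordered blocks. Put $i=\ell-j$ and $\delta=1/i$, so that $W_{j+1}$ is a $\delta$-sample of $U_j$. Let $\Gamma=f(X_{j+1})-f(X_j)$. Lemma 5.1, applied on $U_j$, gives $\mathbb E\Gamma\ge\delta(1-\delta)Q_j$.

By monotonicity, $Q_{j+1}\ge f(O|_{U_{j+1}}\mid X_j)-\Gamma$. Hence (1) gives $\mathbb EQ_{j+1}\ge(1-\delta)Q_j-\mathbb E\Gamma$. Together,
$$\mathbb E[\Gamma+\lambda_{i-1}Q_{j+1}]\ge(1-\delta)\big(\delta+(1-\delta)\lambda_{i-1}\big)Q_j=\frac{1-\delta}2Q_j=\lambda_iQ_j.$$
Since $\lambda_1=0$, we conclude that
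$$\mathbb Ef(X_\ell)\ge\mathbb Ef(X_{\ell-1})\ge f(\emptyset)+\lambda_\ell\big(f(O)-f(\emptyset)\big)\ge\lambda_\ell f(O).\qquad\square$$

By the lower bound of [10], no constant above $1/2$ is attainable for all $k$ with polynomially many queries, even when $N=1$.

### 5.3 Disjoint blocks and independent samples

The analysis above must allow the early blocks to cover precisely the items that the remaining users would have covered. If each block were a fresh independent sample of all users, this could not happen, and the greedy recurrence would give $1-1/e$. However, independent samples overlap, and their totals do not add up to $b$.

The next lemma lets us pass from independent samples to disjoint blocks. Think of $a(W)$ as the probability that block $W$ covers a given item. The function $a$ is arbitrary. In particular, it need not be monotone, and it may depend on the total $c(O|_W)$.

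**Lemma 5.3.** *Let $m\ge11$ and $\delta=1/(m+1)$. Place each user independently and uniformly in one of $W_0,\dots,W_m$. For every $a:2^V\to[0,1]$, with $p=\mathbb Ea(W_1)$,*
$$\mathbb E\prod_{j=1}^m\big(1-a(W_j)\big)\le(1-p)^m+5p\ln m.$$

*Proof.* We move continuously from independent samples to disjoint blocks, keeping the law of each block fixed.

**The interpolation.** For $s\in[0,\delta]$, define $\eta$ by $(1-s)(1-\eta)=1-\delta$. Each user $v$ draws a home $H_v\in\{0,\dots,m\}$, with $\Pr[H_v=j]=s$ for each $j\ge1$. The user also tosses $m$ coins, each with success probability $\eta$. All draws are independent. For $j\ge1$, put $v$ in $W_j$ if $H_v=j$ or if its $j$-th coin succeeds.

Each $W_j$ is a $\delta$-sample, for every $s$. Let
$$\Psi(s)=\mathbb E\prod_{j=1}^m(1-a(W_j)).$$
At $s=0$ the blocks are independent, so $\Psi(0)=(1-p)^m$. At $s=\delta$ we have $\eta=0$, so $\Psi(\delta)$ is the expectation in the statement.

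**The derivative.** Let $z\in\{0,1\}^m$ record the blocks that contain one user. For $I\subseteq\{1,\dots,m\}$, put $\phi_I(z)=\prod_{j\in I}(1-z_j)$. Then $\mathbb E\phi_I=(1-s|I|)(1-\eta)^{|I|}$. Since $\frac d{ds}\ln(1-\eta)=\frac1{1-s}$,
$$\frac d{ds}\mathbb E\phi_I=-\frac s{1-s}\,|I|(|I|-1)(1-\eta)^{|I|}.$$

Let $\partial_j$ denote the difference between the values at $z_j=1$ and $z_j=0$. Let $\mathbb E_\eta$ denote expectation when the coordinates of $z$ are independent with mean $\eta$. The last identity says that
$$\frac d{ds}\mathbb E\phi=-\gamma\sum_{i\ne j}\mathbb E_\eta[\partial_i\partial_j\phi],\qquad\text{where }\gamma=\frac{s(1-\eta)^2}{1-s}\le\frac1m,\tag{3}$$
for $\phi=\phi_I$, with the sum over ordered pairs. The functions $\phi_I$ span all functions on $\{0,1\}^m$, so (3) holds for every $\phi$.

The users are independent, so $\Psi'(s)$ is the sum of the contributions (3) of the individual users. By symmetry among the blocks, all $m(m-1)$ pairs $(i,j)$ contribute the same amount as $(1,2)$.

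Let $F=\{v:H_v\in\{0,1,2\}\}$ and $\kappa=\Pr[v\in F]=1-(m-2)s$. Given $v\in F$, the memberships of $v$ in $W_3,\dots,W_m$ are independent with mean $\eta$, as required in (3). Writing $\partial_va(W)=a(W\cup\{v\})-a(W\setminus\{v\})$, we obtain

$$\Psi'(s)=-\frac{\gamma\,m(m-1)}\kappa\,\mathbb E\Big[\prod_{j=3}^m\big(1-a(W_j)\big)\sum_{v\in F}\partial_va(W_1)\,\partial_va(W_2)\Big].\tag{4}$$

**The sum in (4) is almost nonnegative.** Condition on $F$ and on $W_3,\dots,W_m$. The users remain independent. A user outside $F$ joins $W_1$ and $W_2$ independently, with probability $\eta$ each.

Let $y,y'\in\{0,1\}^F$ be the indicators of $W_1\cap F$ and $W_2\cap F$. Let $\bar a(y)\in[0,1]$ be the average of $a(W_1)$ over the users outside $F$. The conditional expectation of the sum in (4) is then
$$\Sigma=\sum_{v\in F}\mathbb E[\partial_v\bar a(y)\,\partial_v\bar a(y')].$$

The bits $y_v$ and $y'_v$ have a common mean $\pi$, given by
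$$1-\pi=\Big(1-\frac s\kappa\Big)(1-\eta)=(1-\delta)\Big(1-\frac{(m-2)s^2}{\kappa(1-s)}\Big).$$
The right side decreases with $s$. It equals $1-\delta$ at $s=0$, and $2/3$ at $s=\delta$, where $\kappa=3\delta$. Hence $\delta\le\pi\le1/3$.

Both bits are zero with probability $(1-2s/\kappa)(1-\eta)^2$, so their covariance is $-(1-\eta)^2s^2/\kappa^2\le0$. It is also at least $-\pi^2$, because $y_vy'_v\ge0$. Their correlation is therefore $-\rho$, where
$$0\le\rho\le\frac\pi{1-\pi}\le\frac12.$$

Expand $\bar a=\sum_{S\subseteq F}\hat a(S)\chi_S$ in the orthonormal basis $\chi_S(y)=\prod_{v\in S}(y_v-\pi)/\sqrt{\pi(1-\pi)}$ (see [15]). We have
$$\partial_v\bar a=\frac1{\sqrt{\pi(1-\pi)}}\sum_{S\ni v}\hat a(S)\chi_{S\setminus\{v\}}.$$
Also, $\mathbb E[\chi_S(y)\chi_{S'}(y')]$ equals $(-\rho)^{|S|}$ if $S=S'$, and $0$ otherwise. It follows that
$$\Sigma=\frac1{\pi(1-\pi)}\sum_{S\ne\emptyset}|S|(-\rho)^{|S|-1}\hat a(S)^2.$$

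Only sets of even size contribute negative terms, and for them $|S|\rho^{|S|-1}\le2\rho$. Moreover, $\sum_S\hat a(S)^2=\mathbb E\bar a^2\le\mathbb E\bar a$. Thus
$$\Sigma\ge-\frac{2\rho}{\pi(1-\pi)}\,\mathbb E\bar a\ge-\frac2{(1-\pi)^2}\,\mathbb E\bar a\ge-\frac92\,\mathbb E\bar a.$$

**Integration.** The product in (4) lies in $[0,1]$ and is fixed by the conditioning. The average of $\mathbb E\bar a$ over the conditioning is $p$. Hence $\Psi'(s)\le\frac92p(m-1)/\kappa$, and for $m\ge11$,
$$\Psi(\delta)-\Psi(0)\le\frac92\,p\,\frac{m-1}{m-2}\ln\frac{m+1}3\le5p\ln m.\qquad\square$$

We need a multiplicative form of the lemma, because there may be many items that are rarely covered.

**Corollary 5.4.** *In the setting of Lemma 5.3,*
$$1-\mathbb E\prod_{j=1}^m\big(1-a(W_j)\big)\ge\Big(1-\frac{6\ln^2m}m\Big)\big(1-(1-p)^m\big).$$

*Proof.* Let $p_0=(\ln m)/m$, so that $(1-p_0)^m\le1/m$.

If $p\le p_0$, concavity gives $1-(1-p)^m\ge(p/p_0)(1-1/m)=p(m-1)/\ln m$. The error $5p\ln m$ is then at most a fraction $5\ln^2m/(m-1)\le6\ln^2m/m$ of $1-(1-p)^m$.

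If $p>p_0$, apply Lemma 5.3 to the smaller function $(p_0/p)a$. The left side is then at least $1-1/m-5\ln^2m/m\ge1-6\ln^2m/m$. Since it is also nonnegative, the claim follows. □

### 5.4 The rehearsed table approach

Our final algorithm has two stages. In the *rehearsal*, it runs many sweeps on independent samples, in order to learn how much each item should be discounted. In the *performance*, it sweeps the blocks of a fresh partition using these discounts. No block sees the users or the choices of another block, so Corollary 5.4 applies.

Let $g$ be a coverage function. Fix $m\ge11$, and put
$$\delta=\frac1{m+1},\qquad K=m^5,\qquad T=Km.$$
Given assignments $Z_1,\dots,Z_{t-1}$, let $J$ be a $(1/K)$-sample of $\{1,\dots,t-1\}$, and define
$$g_t(Y)=\mathbb E_J\,g\Big(Y\ \Big|\ \bigcup_{i\in J}Z_i\Big).\tag{5}$$
This value can be computed exactly with at most $2^t$ queries. It is a coverage function, in which the weight of an item is multiplied by $1-1/K$ for each $Z_i$ that covers it.

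> **Algorithm 3: Rehearsed table**
> **Input:** A coverage function $g$ and an integer $m\ge11$.
> 1. Draw independent $\delta$-samples $W'_1,\dots,W'_T$ of $V$.
> 2. Independently, place each user uniformly in one of $W_0,\dots,W_m$, order each block at random, and draw $t_1,\dots,t_m$ independently and uniformly from $\{1,\dots,T\}$.
> 3. **For** every sequence $(b_1,\dots,b_T)\in\mathcal C^T$:
>    - *Rehearsal.* For $t=1,\dots,T$, let $Z_t$ be the entry in cell $b_t$ of Sweep$(g_t,W'_t)$, with $g_t$ given by (5). Abandon the sequence if this cell is empty.
>    - *Performance.* Compute Sweep$(g,W_0)$, and Sweep$(g_{t_j},W_j)$ for $j=1,\dots,m$. Record every union of one entry from each of these $m+1$ tables.
> 4. **Return**, for each total, the recorded assignment with this total that maximizes $g$.

**Theorem 5.5.** *For every coverage function $g$ and every $\varepsilon\in(0,1/2)$, Algorithm 3 with a suitable $m=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ has ratio $1-1/e-\varepsilon$ in every cell. It runs in time $(2N)^{O(m^6)}\mathrm{poly}(n,k)$.*

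*Proof.* Choose the least $m\ge11$ with $7\ln^2m/m\le\varepsilon$. There are $N^T$ sequences. Each requires $T+m+1$ sweeps and at most $N^{m+1}$ unions, which gives the running time.

Fix $b$, let $O$ attain $\mathrm{OPT}_b$, and write $\mathrm{OPT}=g(O)$. We follow the sequence $b_t=c(O|_{W'_t})$. It is never abandoned, and it gives $Z_t=\mathrm{Sw}_O(g_t,W'_t)$. One of the unions recorded for this sequence is
$$X=\mathrm{Sw}_O(g,W_0)\cup\bigcup_{j=1}^m\mathrm{Sw}_O(g_{t_j},W_j).$$
The blocks partition $V$, so $X$ is an assignment and $c(X)=\sum_{j=0}^mc(O|_{W_j})=b$. It suffices to bound $\mathbb Eg(X)$.

For an item $x$ and a set $W\subseteq V$, let $a_{x,t}(W)$ be the probability that $\mathrm{Sw}_O(g_t,W)$ covers $x$, over a random order of $W$ and with $g_t$ held fixed. Let $p_{x,t}$ be the mean of $a_{x,t}(W)$ over a fresh $\delta$-sample $W$. Both are determined by the first $t-1$ steps of the rehearsal.

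Let $I_{x,t}$ indicate whether $Z_t$ covers $x$. Given the first $t-1$ steps, its mean is $p_{x,t}$. Define
$$r_{x,t}=\prod_{i\le t}\Big(1-\frac{I_{x,i}}K\Big),\qquad R_{x,t}=\prod_{i\le t}\Big(1-\frac{p_{x,i}}K\Big).$$

**The rehearsal has high value.** Put $\Phi_t=\sum_xw_x(1-r_{x,t})$. The function $g_t$ gives item $x$ the weight $w_xr_{x,t-1}$. Therefore
$$\Phi_t-\Phi_{t-1}=\frac{g_t(Z_t)}K,\qquad g_t(O)\ge\mathrm{OPT}-\Phi_{t-1}.$$
The sample $W'_t$ is independent of $g_t$, so Lemma 5.1 gives
$$\mathbb E[\mathrm{OPT}-\Phi_t]\le\Big(1-\frac{\delta(1-\delta)}K\Big)\,\mathbb E[\mathrm{OPT}-\Phi_{t-1}].$$
Since $T\delta/K=1-\delta$, we obtain
$$\mathbb E\Phi_T\ge\big(1-e^{-(1-\delta)^2}\big)\mathrm{OPT}\ge\Big(1-\frac1e-\frac2m\Big)\mathrm{OPT}.\tag{6}$$

**The coverage probabilities have almost the same value.** Fix an item and omit it from the notation. Put $D_t=r_t-R_t$ and $L=\sum_{t=1}^T\mathbb Ep_t$. Then $D_0=0$ and
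$$D_t=D_{t-1}\Big(1-\frac{p_t}K\Big)-\frac{r_{t-1}(I_t-p_t)}K.$$
Given the past, the last term has mean zero and variance at most $p_t/K^2$. Hence $\mathbb ED_t^2\le L/K^2$ for all $t$. Using the Cauchy–Schwarz inequality twice, and $p_t^2\le p_t$,
$$-\mathbb ED_T=\frac1K\sum_t\mathbb E[D_{t-1}p_t]\le\frac{\sqrt L}{K^2}\sum_t\sqrt{\mathbb Ep_t}\le\frac{\sqrt T\,L}{K^2}.$$

We now sum over the items. The assignment $Z_t\cup O|_{V\setminus W'_t}$ has total $b$, so $g(Z_t)\le\mathrm{OPT}$. Thus
$$\sum_xw_xL_x=\sum_t\mathbb Eg(Z_t)\le T\cdot\mathrm{OPT}.$$
As $T^{3/2}/K^2=1/m$, inequality (6) yields
$$\mathbb E\sum_xw_x(1-R_{x,T})\ge\Big(1-\frac1e-\frac3m\Big)\mathrm{OPT}.\tag{7}$$

**The performance realizes these probabilities.** Condition on the whole rehearsal. Put $a_x=\frac1T\sum_ta_{x,t}$, whose mean over a $\delta$-sample is $p_x=\frac1T\sum_tp_{x,t}$.

Given the sets $W_1,\dots,W_m$, their orders and the indices $t_j$ are independent. So the blocks cover $x$ independently, with probabilities $a_x(W_j)$. By Corollary 5.4,
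$$\Pr[X\text{ covers }x]\ge\Big(1-\frac{6\ln^2m}m\Big)\big(1-(1-p_x)^m\big).$$

Let $\Lambda=\sum_tp_{x,t}$, so that $mp_x=\Lambda/K$. Since $1-q/K\ge e^{-q/(K-1)}$ for $q\in[0,1]$, we have $R_{x,T}\ge e^{-\Lambda/(K-1)}$. By the concavity of $z\mapsto1-e^{-z}$,
$$1-(1-p_x)^m\ge1-e^{-\Lambda/K}\ge\Big(1-\frac1K\Big)\big(1-e^{-\Lambda/(K-1)}\big)\ge\Big(1-\frac1K\Big)(1-R_{x,T}).$$

Finally, sum over the items, average over the rehearsal, and apply (7):
$$\mathbb Eg(X)\ge\Big(1-\frac{6\ln^2m}m\Big)\Big(1-\frac1K\Big)\Big(1-\frac1e-\frac3m\Big)\mathrm{OPT}\ge\Big(1-\frac1e-\frac{7\ln^2m}m\Big)\mathrm{OPT}.\qquad\square$$

**Corollary 5.6.** *Suppose that $\max(u_1,u_2)\le u_{1,2}\le u_1+u_2$. For every fixed $\varepsilon>0$, there is a randomized algorithm for the UBIM objective that has ratio $1-1/e-\varepsilon$ in every cell, and runs in time polynomial in $N$ and the input size.*

*Proof.* Sample $M=\lceil n^2\varepsilon^{-2}\ln(6\cdot3^n/\varepsilon)\rceil$ outcomes of the live edges, and let $\hat\sigma$ be the average of (2) over them. This is a coverage function that can be evaluated in polynomial time.

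For a fixed assignment, each of the three counts in (2) is either always zero or always in $[1,n]$. By Hoeffding's inequality, its average has relative error above $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2/n^2}$. There are $3^n$ assignments. Hence, with probability at least $1-\varepsilon$, we have $(1-\varepsilon)\sigma\le\hat\sigma\le(1+\varepsilon)\sigma$ on all of them.

Running Algorithm 3 on $\hat\sigma$ therefore gives ratio at least $1-1/e-4\varepsilon$ for $\sigma$, and the totals are always exact. Rescaling $\varepsilon$ completes the proof. □

The constant $1-1/e$ cannot be increased in either result unless NP = RP. Maximum coverage, for which Feige [8] proves this threshold, is the case $k=1$ with unit costs and $N=n+1$. It is also a case of UBIM. Take all three utilities equal to one, and connect each set to many copies of each of its items, by edges that transmit both messages with probability one.

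## 6 CONCLUSION & FUTURE WORK

We have shown that, for coverage objectives, a table of polynomial size can be filled with the optimal ratio $1-1/e-\varepsilon$ in every cell. Consequently, a fixed number of polynomially bounded exact budgets, quotas and congruences does not lower the approximation ratio of utility based influence maximization. For general monotone $k$-submodular objectives we obtain $1/2-\varepsilon$ under the same constraints.

Several questions remain. First, our proof of $1-1/e$ treats each item separately, and we do not know whether this ratio is attainable in every cell for all monotone submodular functions. Second, the exponent in Theorem 5.5 is too large for practical use, and it would be useful to replace the enumeration in the rehearsal by a search. Finally, it remains open whether the results can be derandomized, and whether TAB itself has ratio $1/2$.
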